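# An Adaptive Hierarchy Achieves the Proportionally Fair Carrier Assignment in Energy Efficient Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two energy efficient users that choose their powers in sequence usually end up on different carriers. We study the same game with $N$ users and $K\ge N$ carriers. We assume complete information, no power cap, and a packet success rate that vanishes at an SINR of 0 dB or less. We give a rule by which the base station chooses the next user to move from the powers chosen so far. For every channel matrix in which the users can be given distinct usable carriers, the resulting game has a Stackelberg equilibrium in which each user transmits alone on one carrier and the assignment exactly maximizes the product of the channel gains. For generic gains, every equilibrium has this outcome. The powers are explicit: a user raises its received power only as far as a Vickrey price requires in order to deter its followers. We also show that every equilibrium of every hierarchy selects the same assignment when it beats all others by a large, channel-independent factor. Finally, when the order is imposed in advance and zero gains are allowed, we show under mild regularity conditions that computing an equilibrium is PSPACE-hard as soon as the nonzero gains may differ by more than $1+\gamma^*$, where $\gamma^*$ is the energy-optimal SINR.

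## I. Introduction

In the power control game of Goodman and Mandayam [2], each terminal maximizes the number of bits it delivers per joule. Meshkati *et al.* [3] showed that, with several carriers, a best response uses one carrier at a fixed signal-to-interference-plus-noise ratio (SINR) $\gamma^*$, and that a Nash equilibrium may not exist. Hierarchy was brought into the single-carrier game in [4].

Haddad, Hayel and Habachi [1] studied the hierarchical game with two users and two carriers. They found that the users tend to separate, and that the leader sometimes transmits above $\gamma^*$ to push the follower away. Their analysis was extended to two users and $K$ carriers in [5], which notes the difficulty of obtaining closed forms for more users.

The closest work on $N$ users is by Wiecek *et al.* [6]. There, a scheduler orders the users, possibly revising the order after each move, and each user takes its best idle carrier at SINR $\gamma^*$. The result is an approximate equilibrium. It is certified to be exact when every user obtains a gain within a factor $1+\gamma^*$ of its best one, so that nobody needs to be deterred. Outside this regime, it has remained unclear whether hierarchy can coordinate many users and which assignment it produces.

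Our starting point is that the deterring power of [1] is a Vickrey price of the assignment market whose values are the logarithms of the gains. Under the assumptions of Sections II–IV, our contributions are the following.

- We construct an adaptive hierarchy with an exact equilibrium that is orthogonal and realizes the proportionally fair (maximum-product) assignment, for any number of users. The outcome is unique for generic gains. The base station only chooses who moves next. It charges nothing, excludes nobody and dictates no power.
- We prove that no hierarchy can select another assignment when the optimum is sufficiently well separated from the rest.
- We show that the ratio $1+\gamma^*$ in the coordination condition of [1] is also a complexity threshold for an imposed order. When each user has a private carrier and zero gains are allowed, the game is solved greedily up to this ratio and is PSPACE-hard beyond it.

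We rely on the classical theory of assignment markets [7]–[9], which has been applied to channel allocation with explicit prices in [10]. Sequential offers are known to yield efficient outcomes in some markets with money [11], [12]. Here there is no money, and the energy that a user spends is a nonlinear function of the price that its followers see. The main difficulty is to find, after every history, a user whose choice is not distorted by this mismatch. PSPACE-hardness of subgame-perfect play was shown for other sequential resource allocation games in [13].

Sections II–IV present the model. Section V introduces the prices and the hierarchy, and Section VI proves the coordination results. Section VII deals with complexity and with efficiency functions that have no cutoff. Section VIII concludes.

## II. The System Model

There are $N$ users transmitting to one base station over $K\ge N$ carriers. User $n$ has gain $g_{nk}\ge0$ on carrier $k$ and chooses a power vector $\mathbf p_n\in[0,\infty)^K$. Its SINR on carrier $k$ is

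$$\gamma_{nk}=\frac{g_{nk}p_{nk}}{\sigma^2+\sum_{m\ne n}g_{mk}p_{mk}} .$$

A carrier is *usable* by $n$ if $g_{nk}>0$. We assume throughout that the users can be given distinct usable carriers. The gains are known to all users and to the base station.

An *assignment* of a set of users is an injective map from that set to the carriers. The gains are *generic* if no two different assignments of the same set of users have the same nonzero product of gains. This holds almost surely when the gains have a joint density.

## III. Network Energy Efficiency Analysis

User $n$, with rate $R_n$, has utility

$$u_n=R_n\frac{\sum_k f(\gamma_{nk})}{\sum_k p_{nk}},$$

and $u_n=0$ if it is silent. The efficiency function $f:[0,\infty)\to[0,1]$ is continuous and nondecreasing. The ratio $f(x)/x$ has a unique maximizer $\gamma^*$ and is strictly decreasing beyond it.

Except in Section VII-B, we also assume a *cutoff*: $f=0$ on $[0,1]$. Then $\gamma^*>1$, and at most one user is *decoded*, meaning $f(\gamma_{nk})>0$, on each carrier. The standard function $(1-e^{-x})^{100}$ is within $2\cdot10^{-20}$ of a function with these properties.

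We write

$$\varphi=\frac{f(\gamma^*)}{\gamma^*},\qquad \psi(x)=\frac{f(x)}{\varphi x},\qquad \kappa=\frac K\varphi,\qquad U_n=\frac{u_n}{R_n\varphi},$$

with $\psi(0)=0$. A user alone on carrier $k$ at SINR $\gamma^*$ has normalized utility $U_n=g_{nk}/\sigma^2$. Since $f\le1$,

$$U_n\sum_kp_{nk}\le\kappa. \tag{1}$$

## IV. The Game Theoretic Framework

Each user moves once, after observing all earlier moves.

**Definition 1.** A *hierarchy* is a rule that names the next user as a function of the gains and the history. A *fixed order* is a hierarchy that ignores the history. A *Stackelberg equilibrium* (SE) is a pure subgame-perfect equilibrium of the resulting game.

After any history, let $S$ be the set of users that have not moved. The *level* of carrier $k$ and the *effective gains* are

$$\ell_k=1+\sigma^{-2}\sum_{m\notin S}g_{mk}p_{mk},\qquad h_{nk}=\frac{g_{nk}}{\sigma^2\ell_k}.$$

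We call $(S,h)$ the *state*. When $n$ moves, its *bid* on $k$ is $x_k=h_{nk}p_{nk}$. The effective gains then become $h'_{mk}=h_{mk}/(1+x_k)$. Primes will denote quantities computed from $h'$. A user *takes* a carrier if it bids at least 1 on it.

For $p_{nk}>0$, let $e_k=f(\gamma_{nk})/(\varphi p_{nk})$, evaluated at the end of the game. Then $U_n$ is the mean of the $e_k$ with weights $p_{nk}$. Moreover,

$$e_k\le h_{nk}\psi(x_k),\qquad\text{and } e_k=0\text{ if a later user takes }k. \tag{2}$$

The inequality is an equality if no later user interferes on $k$. The second statement holds because a later bid of at least 1 brings the SINR of $n$ below 1.

## V. Characterization of the Stackelberg Equilibrium

### A. Shares and prices

Fix a state. The *value* of an assignment $\alpha$ of $T\subseteq S$ is $w(\alpha)=\prod_{m\in T}h_{m\alpha(m)}$. Let $W(T)>0$ be the largest value, and let $W_{-k}(T)$ be the largest value among assignments that avoid $k$. Empty products equal 1.

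Let $\mu$ be an optimal assignment of $S$. Define the *shares* $v_n$ and the *prices* $\pi_k$ by

$$v_n=\frac{W(S)}{W(S\setminus n)},\qquad \pi_{\mu(n)}=\frac{h_{n\mu(n)}}{v_n},\qquad \pi_k=1\quad(k\notin\mu(S)).$$

Adding $n$ to an optimal assignment of $S\setminus n$ shows that $v_n$ is at least the $|S|$-th largest effective gain of $n$.

**Proposition 1 (Given in [8], [9]).** *For all $n\in S$ and all $k$, we have $\pi_k\ge1$ and $h_{nk}\le v_n\pi_k$.*

This is the theorem that Vickrey payments are competitive prices in an assignment market, applied to the values $\log h_{nk}$ plus a large constant. Zero gains can be replaced by small positive numbers without changing any $W(T)$.

The harm that user $n$ does to the others by removing carrier $k$ is

$$E_{nk}=\frac{W(S\setminus n)}{W_{-k}(S\setminus n)}\in[1,\infty].$$

By definition, $W(S\setminus n)=\prod_{m\ne n}v_m\prod_j\pi_j$. By Proposition 1, an assignment of $S\setminus n$ that avoids $k$ has value at most $\prod_{m\ne n}v_m\prod_{j\ne k}\pi_j$. For $k=\mu(n)$, the restriction of $\mu$ attains this bound. Hence

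$$E_{nk}\ge\pi_k,\qquad E_{n\mu(n)}=\pi_{\mu(n)}. \tag{3}$$

The next two lemmas describe how the market reacts to interference. They are proved in Appendix A.

**Lemma 1.** *Let $h'_{mk}=h_{mk}/t_k$ with all $t_k\ge1$. Let $\nu$ be an assignment of $T$ with $w'(\nu)\ge W'(T)/B$, and let $Z$ be a set of carriers disjoint from $\nu(T)$. Then some assignment $\alpha$ of $T$ avoids $Z$ and satisfies*

$$w(\alpha)\ge \frac{W(T)}{B\prod_{k\in Z}t_k}.$$

**Lemma 2.** *Suppose that $n$ moves, $T=S\setminus n$, and $1+x_k\le c\,\pi_k$ for all $k\in\mu(T)$, where $c\ge1$. Then $v'_m\ge v_m/c$ for all $m\in T$. In particular, no share decreases if $n$ bids nothing on $\mu(T)$.*

### B. The choice of the next user

Let $\Psi(E)=\psi(\max\{\gamma^*,E-1\})$, with $\Psi(\infty)=0$. This is the maximum of $\psi(x)$ subject to $1+x\ge E$, and it is attained only at $x=\max\{\gamma^*,E-1\}$. The function $\Psi$ is nonincreasing. Put

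$$\Phi_{nk}=h_{nk}\Psi(E_{nk}),\qquad D(\pi)=\pi\Psi(\pi).$$

As we shall see, $\Phi_{nk}$ bounds the efficiency of $n$ on $k$ when its followers settle on an optimal assignment. The factor $D(\pi)$ is the discount on the price $\pi$ enjoyed by a user that moves before its rivals.

We have $D(\pi)=\pi$ for $\pi\le1+\gamma^*$. For larger $\pi$,

$$\gamma^*<D(\pi)=\frac{\pi f(\pi-1)}{\varphi(\pi-1)}\le\Delta:=\frac{1+\gamma^*}{f(\gamma^*)}.$$

Thus $1\le D\le\Delta$, and $D(\pi)=1$ only at $\pi=1$. By (3),

$$\Phi_{n\mu(n)}=v_nD(\pi_{\mu(n)})\ge v_n. \tag{4}$$

User $n$ is *content* if $\mu(n)$ maximizes $k\mapsto\Phi_{nk}$. It is *strictly content* if, in addition, every other maximizer $k$ lies outside $\mu(S)$ and satisfies $h_{nk}=h_{n\mu(n)}$.

**Lemma 3.** *In every state, and for every optimal $\mu$, some user is content. If the gains are generic, some user is strictly content.*

*Proof.* Let $D^*=\max_kD(\pi_k)$ and $Q=\{n:D(\pi_{\mu(n)})=D^*\}$. The set $Q$ is nonempty because $D(\pi_k)=1$ outside $\mu(S)$. For $n\in Q$, Proposition 1, (3) and (4) give

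$$\Phi_{nk}\le h_{nk}\Psi(\pi_k)\le v_nD(\pi_k)\le v_nD^*=\Phi_{n\mu(n)}.$$

So $n$ is content, and every maximizer $k$ satisfies $h_{nk}=v_n\pi_k$ and $D(\pi_k)=D^*$.

For distinct $n,m\in Q$, draw an arrow $n\to m$ if $h_{n\mu(m)}=v_n\pi_{\mu(m)}$. A directed cycle would give two assignments of the same users to the same carriers with equal positive values. The levels cancel, so the products of the gains $g$ would also be equal. For generic gains there is therefore a user $n\in Q$ with no outgoing arrow.

For this user, a maximizer $k\ne\mu(n)$ cannot lie in $\mu(S)$. Hence $\pi_k=1$ and $D^*=1$. It follows that $\pi_{\mu(n)}=1$ and $h_{nk}=v_n=h_{n\mu(n)}$. ∎

**Definition 2 (Price hierarchy).** The base station maintains an optimal *reference assignment* $\mu$ of the remaining users. After a move, it keeps the restriction of $\mu$ if that is still optimal, and otherwise picks a new optimal assignment. It calls a strictly content user if there is one, and a content user otherwise. Among the eligible users, it chooses one with the lowest price $\pi_{\mu(n)}$.

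One turn requires $O(NK)$ assignment problems and evaluations of $f$.

## VI. Spectrum Coordination

### A. General result

The *prescribed action* of the called user $n$ is to transmit only on $\mu(n)$, with bid $\max\{\gamma^*,\pi_{\mu(n)}-1\}$.

**Proposition 2 (First main result).** *Consider the price hierarchy, and let $\mu$ be its initial reference assignment, which maximizes $\prod_ng_{n\mu(n)}$.*

*(a) The prescribed actions form an SE. In this SE, each user $n$ transmits only on $\mu(n)$, suffers no interference, and has*

$$p_{n\mu(n)}=\frac{\sigma^2\max\{\gamma^*,\hat\pi_n-1\}}{g_{n\mu(n)}},\qquad U_n=\frac{g_{n\mu(n)}}{\sigma^2}\Psi(\hat\pi_n),$$

*where $\hat\pi_n$ is the price of $\mu(n)$ when $n$ is called.*

*(b) The price $\hat\pi_n$ is at most the initial price of $\mu(n)$, and $U_n$ is at least the initial share of $n$.*

*(c) If the gains are generic, every SE has this outcome.*

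*Proof.* Consider any history. Let $n$ be the called user, and let $\mu$ now denote the current reference assignment. Put $a=\mu(n)$ and $T=S\setminus n$.

*A bound for the mover.* Suppose that, after some action of $n$, the carriers taken by its followers include $\nu(T)$, where $\nu$ is optimal for $h'$. If $k\in\nu(T)$, then $e_k=0$. If $k\notin\nu(T)$, Lemma 1 with $B=1$ and $Z=\{k\}$ gives $W_{-k}(T)\ge W(T)/(1+x_k)$, that is, $1+x_k\ge E_{nk}$. Therefore, on every carrier that $n$ uses,

$$e_k\le\Phi_{nk}\le\Phi_{na}. \tag{5}$$

*Part (a).* After the prescribed action, $h'_{ma}\le v_m$ for all $m\in T$, and the other gains are unchanged. By Proposition 1, every assignment of $T$ then has value at most $\prod_{m\in T}v_m\prod_{k\ne a}\pi_k$. The restriction of $\mu$ attains this value, so it remains the reference assignment.

Consequently, prescribed play from any history places the remaining users on their distinct reference carriers and nowhere else. The mover obtains $\Phi_{na}$. If it deviates, its followers take the carriers of an assignment that is optimal for $h'$, so (5) bounds its utility by $\Phi_{na}$. Since each user moves once, the profile is subgame perfect.

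*Part (b).* Along this play, shares do not decrease, by Lemma 2. The effective gain of a user on its own carrier does not change before its turn. Hence its price does not increase, and (4) gives the utility bound.

*Part (c).* We prove by induction on $|S|$ that every SE of every subgame has two properties:

1. a user $m\in S$ transmits on $k$ only if $h_{mk}\ge v_m$;
2. the carriers taken by the users in $S$ include the range of an optimal assignment of $S$.

Both are trivial when $S$ is empty. For the induction step, suppose that $n$ bids some $x>\max\{\gamma^*,\pi_a-1\}$ on $a$ alone. By Proposition 1 and Lemma 2, $h'_{ma}<v_m\le v'_m$ for all $m\in T$. By property 1 for the followers, none of them transmits on $a$, and $n$ obtains $h_{na}\psi(x)$. Letting $x$ decrease, we see that its equilibrium utility is at least $\Phi_{na}$.

By property 2 for the followers, (5) applies to the equilibrium action of $n$. Equality must therefore hold in (5) throughout the nonempty set $A$ of carriers that $n$ uses. Thus each $k\in A$ maximizes $\Phi_{nk}$, is taken by no follower, and receives the bid $\max\{\gamma^*,E_{nk}-1\}$.

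Since $n$ is strictly content, $A$ is disjoint from $\mu(T)$, and $h_{nk}=h_{na}\ge v_n$ for $k\in A$. Lemma 2 gives $v'_m\ge v_m$. As $h'\le h$, property 1 follows.

For property 2, fix $k\in A$. Placing $n$ on $k$ and the other users according to $\mu$ is optimal, so $h_{nk}W_{-k}(T)=W(S)$. The followers take the carriers of an assignment $\nu$ that is optimal for $h'$ and avoids $k$. Delete carrier $k$, and apply Lemma 1 with $B=1$ and with $Z$ the set of carriers outside $A\cup\nu(T)$. These carriers have $t_j=1$. We obtain an assignment of $T$ inside $(A\setminus k)\cup\nu(T)$ with value $W_{-k}(T)$. Adding $n$ on $k$ proves property 2.

Finally, follow an SE from the start, and suppose that the users before $n$ played their prescribed actions. Assume that $A$ contains some $k\ne a$. If $k$ is the carrier of an earlier user, that user obtains zero, contrary to the lower bound above. Otherwise both $k$ and $a$ have level 1, so $g_{nk}=g_{na}>0$, contrary to genericity. Hence $A=\{a\}$, and $n$ plays its prescribed action. ∎

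On the equilibrium path, the order is a permutation that can be announced in advance. It is revised only after a deviation.

For two users and two carriers with $g_{21}>g_{22}$, the initial state has $E_{11}=g_{21}/g_{22}$. The bid $E_{11}-1$ corresponds to the power $\sigma^2(g_{21}-g_{22})/(g_{11}g_{22})$ found in [1].

The assignment in Proposition 2 is always optimal, but deterrence can cost energy. In two regimes it costs nothing.

**Corollary 1.** *Suppose that one of the following holds:*

*(i) all initial prices are at most $1+\gamma^*$;*

*(ii) for every set of users, its best assignment has a product of gains more than $\Delta$ times that of any other assignment of that set.*

*Then every user has SINR $\gamma^*$ in the SE of Proposition 2(a), and this SE maximizes $\prod_nu_n$ over all power profiles.*

The proof is in Appendix B. For the standard efficiency function, $1+\gamma^*\approx7.5$ and $\Delta\approx8.7$.

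As an example, let $\sigma^2=1$ and let two users have gains $(G^2,1)$ and $(G,1)$, with $G>\Delta$. There is no pure Nash equilibrium, because the user left on the second carrier always prefers the first. Nevertheless, (ii) applies and the price hierarchy reaches the centralized optimum.

The cost of deterrence cannot always be avoided. If both users have gains $(G,1)$, then in either order the leader bids $G-1$ on the first carrier. The product $U_1U_2$ is then at most $\Delta$, whereas the centralized optimum is $G$.

### B. Arbitrary hierarchies

The maximum-product assignment is not an artifact of our rule.

**Proposition 3 (Second main result).** *There is a constant $\Gamma$, depending only on $N$, $K$ and $f$, such that the following hold for every hierarchy and every SE.*

*(a) Each $U_n$ is at least $1/\Gamma$ times the initial share of $n$.*

*(b) If the product of gains of $\mu$ is at least $\Gamma$ times that of every other assignment, then each user $n$ is decoded on $\mu(n)$ and on no other carrier.*

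*Moreover, an SE exists for every fixed order.*

The proof is in Appendix C. The constant we obtain is doubly exponential in $N$, so this is a qualitative statement about widely spread gains.

## VII. Implementation Issues

### A. The complexity of an imposed order

A carrier is *private* to a user if it is usable by that user only. For $\rho>1$, let $\mathcal G_\rho$ be the class of games with a given fixed order in which $\sigma^2=1$, every user has a private carrier, and all nonzero gains are rationals in $[1,\rho]$.

**Proposition 4 (Third main result).** *Suppose that $f$ is twice differentiable near $\gamma^*$, that $f''(\gamma^*)<0$, and that the digits of $\gamma^*$ are computable in polynomial time.*

*(a) If $\rho\le1+\gamma^*$, every game in $\mathcal G_\rho$ has an SE in which each user in turn takes its best idle carrier at SINR $\gamma^*$.*

*(b) For every fixed $\rho>1+\gamma^*$, it is PSPACE-hard to decide whether the first user of a game in $\mathcal G_\rho$ is decoded on a given carrier at an SE. This holds even when all SEs give the same answer.*

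Part (a) is the regime already identified in [1] and [6]. The proof is in Appendix D. Proposition 2 applies to the same gain matrices, so an equilibrium becomes easy to compute once the base station controls the order.

### B. Efficiency functions without a cutoff

Replace the cutoff by the assumptions that $f>0$ on $(0,\infty)$, that $f(x)=o(x)$ at 0, and that $\gamma^*>1$. Let $\omega=\max_{x\le1/\gamma^*}\psi(x)$. Call a state *regular* if

$$\omega\,(1+\kappa)^{|S|-1}\max_{n\in S,\,k}\frac{h_{nk}}{v_n}<1 .$$

**Proposition 5.** *Suppose that the initial state is regular. Use the price hierarchy until an irregular state occurs, and a fixed order afterwards. Then some SE has the outcome described in Proposition 2(a) and (b). For generic gains, every SE has this outcome.*

The proof is in Appendix E. For $f(x)=(1-e^{-x})^{100}$, we have $\varphi\approx0.132$ and $\omega<10^{-82}$. The hypothesis then holds whenever $N\le K\le30$ and the gains of each user lie within 130 dB of one another.

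## VIII. Conclusion

In the hierarchical energy efficiency game, received power can act as a price. Under our assumptions, a base station that only chooses who moves next can make selfish users separate onto the proportionally fair assignment, with explicit powers and for any number of users. Other hierarchies select the same assignment when it is sufficiently well separated, although their exact equilibria can be PSPACE-hard to compute. We do not know whether a well-chosen fixed order always suffices for Proposition 2, nor how small the constant in Proposition 3 can be made.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\beta$ be an optimal assignment of $T$ for $h$. From each $k\in Z\cap\beta(T)$, follow the chain

$$m_1=\beta^{-1}(k),\quad m_2=\beta^{-1}(\nu(m_1)),\quad\dots$$

until $\nu(m_i)\notin\beta(T)$. Since $Z$ is disjoint from $\nu(T)$, these chains are finite and disjoint. Let $P$ be the set of users on them.

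Let $\alpha$ agree with $\nu$ on $P$ and with $\beta$ elsewhere. Let $\bar\alpha$ agree with $\beta$ on $P$ and with $\nu$ elsewhere. Both are assignments, $\alpha$ avoids $Z$, and $w(\alpha)w(\bar\alpha)=w(\beta)w(\nu)$. The range of $\bar\alpha$ lies in $\nu(T)\cup Z$, so

$$B\ge\frac{w'(\bar\alpha)}{w'(\nu)}\ge\frac{w(\bar\alpha)}{w(\nu)\prod_{k\in Z}t_k}=\frac{W(T)}{w(\alpha)\prod_{k\in Z}t_k}.\qquad∎$$

*Lemma 2.* Put $q_k=\pi_k/(1+x_k)$. For $l\in T$ we have $h'_{lk}\le v_lq_k$, with equality at $k=\mu(l)$.

Start from an assignment of $T\setminus m$ that is optimal for $h'$. Insert $m_0=m$ on $\mu(m_0)$. If this displaces a user $m_1$, move $m_1$ to $\mu(m_1)$, and continue. The displaced users are distinct, so the process ends with some $m_j$. The value is multiplied by at least

$$v_mq_{\mu(m_0)}\prod_{i=1}^j\frac{q_{\mu(m_i)}}{q_{\mu(m_{i-1})}}=v_mq_{\mu(m_j)}\ge\frac{v_m}c .$$

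Hence $W'(T)/W'(T\setminus m)\ge v_m/c$. ∎

### B. Proof of Corollary 1

In any profile with positive utilities, choose for each user a carrier with the largest $e_k$. The user is decoded there, so these carriers are distinct, and its utility is at most its gain there divided by $\sigma^2$. Thus $\prod_nU_n\le\prod_n(g_{n\mu(n)}/\sigma^2)$. It suffices to show that every user bids $\gamma^*$. Under (i), this follows from Proposition 2(b).

Under (ii), we show inductively that the restriction of $\mu$ to the remaining set $S$ is optimal for the original gains, and that the called user has price 1.

Earlier moves leave the value of this restriction unchanged and increase no other value. It therefore beats all other assignments by more than $\Delta$ in the current state too. For $n\in S$ and $k\ne\mu(n)$,

$$\Phi_{nk}\le\frac{\Delta h_{nk}}{E_{nk}}=\Delta v_n\frac{h_{nk}W_{-k}(S\setminus n)}{W(S)}<v_n .$$

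By (4), every user is strictly content. An optimal assignment of any $|S|-1$ of the users misses some $k\in\mu(S)$, and (3) then gives $\pi_k=1$. Hence the called user $n$ has price 1 and bids $\gamma^*$.

Price 1 means that the restriction of $\mu$ to $T=S\setminus n$ is optimal for the current gains. Apply Lemma 1 to the original and the current gains, with $Z=\{\mu(n)\}$. This carrier still has level 1, so some assignment of $T$ that is optimal for the original gains avoids $\mu(n)$. It can be extended to $S$ by placing $n$ on $\mu(n)$. It therefore cannot beat the restriction of $\mu$ to $T$, which completes the induction. ∎

### C. Proof of Proposition 3

*Step 1: utility guarantees.* Define

$$c_1=1,\qquad d_j=1+N\kappa c_{j-1},\qquad c_j=(1+\kappa d_j)c_{j-1}.$$

We claim that, in every SE of a subgame with $j$ users, each user $m$ obtains at least $v_m/c_j$. This is clear for $j=1$.

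For $j>1$, suppose that the mover $n$ bids $\gamma^*d_j\pi_a$ on $a=\mu(n)$ alone. By Lemma 2 and induction, each follower $m$ obtains at least $v_m/c_{j-1}$. By (1) and Proposition 1, $h_{ma}p_{ma}\le\kappa c_{j-1}\pi_a$. The SINR of $n$ is then at least $\gamma^*$, and its utility is at least $v_n/d_j$.

Its equilibrium utility is therefore at least $v_n/d_j\ge v_n/c_j$. By (1), its equilibrium bids satisfy $1+x_k\le(1+\kappa d_j)\pi_k$. Lemma 2 and induction give the claim for the followers. Put $c=c_N$.

*Step 2: near-optimality.* Let $B=2^Kc/\varphi$. Call a carrier with the largest $e_k$ a *principal* carrier of the user. We claim that, in every SE of a subgame with $j$ users, some assignment $\alpha$ of $S$:

- places the mover on any specified principal carrier $a$;
- uses only carriers taken by users in $S$;
- has value at least $W(S)/B^j$.

Since $e_a\ge v_n/c>0$, we have $x_a>1$, and no follower takes $a$. Also,

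$$\frac{v_n}c\le e_a\le\frac{2h_{na}}{\varphi(1+x_a)} .$$

Let $\nu$ be the assignment of $T=S\setminus n$ supplied by induction. Apply Lemma 1 with $Z$ consisting of $a$ and the carriers that no user in $S$ takes. Here $\prod_{k\in Z}t_k\le2^{K-1}(1+x_a)$. Adding $n$ on $a$ gives an assignment of value at least

$$\frac{h_{na}W(T)}{B^{j-1}2^{K-1}(1+x_a)}\ge\frac{W(S)}{B^j}.$$

*Step 3: separation.* Put $\Lambda=2(2B)^N$ and $\Gamma=\Lambda^N$. Then $\Gamma\ge\Lambda\ge N\kappa c$, and (a) follows from Step 1.

Under the hypothesis of (b), $\mu$ remains optimal when each gain $g_{n\mu(n)}$ is divided by $\Lambda$. Apply Proposition 1 to these modified gains. It gives numbers $s_n>0$ and $\tilde\pi_k\ge1$, with $\tilde\pi_k=1$ outside the range of $\mu$, such that

$$\frac{g_{n\mu(n)}}{\sigma^2}=s_n\tilde\pi_{\mu(n)},\qquad \frac{g_{nk}}{\sigma^2}\le\frac{s_n\tilde\pi_k}\Lambda\quad(k\ne\mu(n)).$$

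These relations bound the initial $W(S\setminus n)$ by $W(S)/s_n$, so the initial share of $n$ is at least $s_n$. Step 1 and (1) then give

$$\frac{g_{nk}p_{nk}}{\sigma^2}\le\frac{\kappa c\,\tilde\pi_k}\Lambda\qquad(k\ne\mu(n)). \tag{6}$$

Hence, in every state on the equilibrium path, $\ell_k\le2\tilde\pi_k$ for $k\in\mu(S)$.

Suppose inductively that each earlier user $m$ has $\mu(m)$ as a principal carrier. No user in $S$ takes these carriers, so the assignment $\alpha$ of Step 2 avoids them. If $\alpha$ differs from $\mu$ on $S$, then

$$\frac{w(\alpha)}{w(\mu|_S)}\le\frac1\Lambda\cdot\frac{\prod_{k\in\alpha(S)\setminus\mu(S)}\tilde\pi_k/\ell_k}{\prod_{k\in\mu(S)\setminus\alpha(S)}\tilde\pi_k/\ell_k}\le\frac{2^N}\Lambda<B^{-N}.$$

This contradicts Step 2. So each user $n$ has $\mu(n)$ as a principal carrier, and is the only user decoded there. By (6), nobody is decoded outside the range of $\mu$.

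*Step 4: existence.* By [14], a finite-horizon game of perfect information with compact metric action sets and continuous payoffs has a pure subgame-perfect equilibrium. Enlarge the action sets to $[0,\infty]^K$. A user with an infinite power receives zero, and a zero gain still produces no interference. The utilities are continuous: use (1) at infinite powers, and $\psi(0^+)=0$ at zero power.

In such an equilibrium, nobody chooses an infinite power after a finite history. Indeed, by backward induction, the continuation after any finite action is an SE of the original game. The bid in Step 1 then guarantees the mover a positive utility. ∎

### D. Proof of Proposition 4

For (a), let each user bid $\gamma^*$ on a carrier of largest effective gain, breaking ties in favor of its private carrier. That carrier then has effective gain at most 1 for every later user, so none of them transmits there. Every mover thus attains the upper bound $\max_kh_{nk}$, after every history.

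For (b), we reduce from the truth of quantified Boolean formulas in 3-CNF, which is PSPACE-complete [15]. We may assume that the first variable is existential and occurs in no clause.

**A switch game.** Two teams, $\exists$ and $\forall$, set binary switches $s=1,\dots,L$ in this order. Switch $s$ has two entries $z_s^0,z_s^1$ and two targets, $\mathrm{yes}(s)$ and $\mathrm{no}(s)$. Once all switches are set, a token is routed. From entry $z_s^b$, it goes to $\mathrm{yes}(s)$ if switch $s$ is set to $b$, and to $\mathrm{no}(s)$ otherwise. Team $O$ loses if the token reaches the terminal $o_O$.

The switches, in the order of setting, are as follows.

- There is one switch per variable, in quantifier order, owned by the corresponding team. Its yes-target is $o_\forall$ and its no-target is $o_\exists$.
- There is one $\forall$-switch $P_j$ per clause. Its yes-target is entry 1 of $Q_{j,1}$. Its no-target is entry 1 of $P_{j+1}$, or $o_\forall$ for the last clause.
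- There are three $\exists$-switches $Q_{j,i}$ per clause. The yes-target of $Q_{j,i}$ is entry $b$ of the variable in the $i$-th literal, where $b$ is the value that makes the literal true. Its no-target is entry 1 of $Q_{j,i+1}$, or $o_\exists$ if $i=3$.

The token starts at entry 1 of $P_1$, and the routing graph is acyclic. If all clauses are satisfied, $\exists$ wins by setting to 1 exactly the switches of true literals. Otherwise $\forall$ wins by setting to 1 only the switch of a false clause. So $\exists$ has a winning strategy if and only if the formula is true.

**The network.** Fix a rational $r>1$ with $r^6<1+\gamma^*$. Fix a sufficiently small $\varepsilon>0$, depending only on $f$, $r$ and $\rho$, with $1+\gamma^*+\varepsilon<\rho$. Put $G_0=1+\gamma^*$, and choose rationals $G_1<\dots<G_L\le G_0+\varepsilon$ with $G_s-G_{s-1}\ge\varepsilon/(2L)$. The number $\eta>0$ is specified below.

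Each switch has five *internal* carriers $y_s,c_s^0,c_s^1,z_s^0,z_s^1$. The terminals are also carriers. Every user has a private carrier of gain 1. A user with *list* $(k_1,\dots,k_l)$ has gains $r^l,\dots,r$ on these carriers. Unspecified gains are zero. The users move in four groups.

1. For $s=1,\dots,L$, a *setter* has gain $r$ on $y_s$ and gain $r(1-\eta)$ on $c_s^1$.
2. For each $s$, a *copier* has list $(y_s,c_s^0)$.
3. The *routers* move next. The first lists the starting entry. Then, for each switch in topological order, there are two *readers* with lists $(z_s^b,c_s^b,\mathrm{yes}(s))$ for $b=0,1$, followed by a *filler* with list $(c_s^0,c_s^1,\mathrm{no}(s))$. Each router's list is extended by the terminals it does not already contain.
4. Each team $O$ has a *judge*, with gain $r$ on $o_O$ and gain $G_s$ on $y_s$ for each switch $s$ of that team.

An SE exists by Proposition 3. We now analyze an arbitrary one.

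**An estimate.** Suppose that a user with at most three usable carriers obtains $U\ge(1-\theta)\bar h$, where $\bar h$ is its largest effective gain and $\theta\le1/2$. Summing over the carriers it uses,

$$\sum_kp_k(\bar h-e_k)=(\bar h-U)\sum_kp_k\le\frac{6\theta}\varphi .$$

Each term is at least $x_k(1-\psi(x_k))$. If $e_k\le\bar h/\sqrt r$, the term is also at least $x_k(1-r^{-1/2})$. Since $\psi''(\gamma^*)<0$, the function $x(1-\psi(x))$ is at least a positive constant times $\min\{1,x^2,(x-\gamma^*)^2\}$. For small $\theta$, there is thus a constant $C$, depending only on $f$ and $r$, such that:

(∗) every bid is within $C\sqrt\theta$ of 0 or of $\gamma^*$, and it is at most $C\sqrt\theta$ if $e_k\le\bar h/\sqrt r$.

Choose a rational $\eta$ of order $(\varepsilon/L)^2$ with $\delta:=C\sqrt\eta<\varepsilon/(8L)$. Then

$$\frac{G_s}{G_0+\delta}>1,\qquad \frac{G_s}{G_0+\delta}>\frac{G_{s'}}{G_0-\delta}\quad(1\le s'<s). \tag{7}$$

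All gains have polynomial bit length, and the nonzero ones lie in $[1,\rho]$.

**Routers and judges.** After any history, each of these users transmits only on carriers of largest effective gain, with bid $\gamma^*$. For the judges, this holds because their usable carriers are disjoint. For the routers it follows by backward induction. A bid of $\gamma^*$ makes the carrier worse than the private carrier for every later user, so it attains the upper bound on the router's utility.

**Setters.** A setter obtains $r(1-\eta)$ by bidding $\gamma^*$ on $c_s^1$ alone, since no router will then use that carrier. By (∗), its equilibrium action is *clean*: its bids on $y_s$ and $c_s^1$ are within $\delta$ of 0 or $\gamma^*$, and at least one is near $\gamma^*$. We say that it *occupies* the carriers on which its bid is near $\gamma^*$. By (∗) and (2), no later user takes a carrier that a setter occupies in equilibrium play.

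**Copiers.** Suppose that all setters have acted cleanly. If $y_s$ is occupied, the copier's best carrier is $c_s^0$. It attains its upper bound there, so it bids exactly $\gamma^*$ on $c_s^0$ and nothing elsewhere.

Otherwise its best carrier is $y_s$, by a factor of at least $\sqrt r$. A bid of $\gamma^*+2\varepsilon$ there keeps the judge away and loses only a fraction $O(\varepsilon^2)$ of the upper bound. By (∗), the copier occupies $y_s$ with a bid $\gamma^*+O(\varepsilon)$, and bids $O(\varepsilon)$ elsewhere. The judge does not take $y_s$.

After the copiers, every $y_s$ is occupied. Every non-private carrier has a level within $O(\varepsilon)$ of either 1 (*free*) or $1+\gamma^*$ (*occupied*). For small $\varepsilon$, each router therefore occupies the first free carrier on its list, or its private carrier if none is free. A judge whose terminal is free uses only that terminal.

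**Routing.** Suppose that each setter occupies exactly one carrier. Regard $y_s$ as setting the switch to 0, and $c_s^1$ as setting it to 1. After the copiers, $c_s^b$ is occupied exactly when the switch is set to $b$.

If neither entry of $s$ is occupied when its readers move, they occupy the entries and the filler occupies the free $c_s^b$. Suppose instead that $z_s^b$ is already occupied. If the switch is set to $b$, the reader moves to $\mathrm{yes}(s)$ and the filler occupies $c_s^{1-b}$. If not, the reader occupies $c_s^b$ and the filler moves to $\mathrm{no}(s)$. The routers thus simulate the token, and only the losing team's terminal becomes occupied.

Suppose now that some setter occupies both of its carriers. Then the setters and copiers leave at most $3L-1$ internal carriers free for $3L+1$ routers. A router uses its private carrier only if both terminals are occupied. Hence both terminals become occupied.

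**Backward induction.** We claim the following. If setters $1,\dots,s-1$ have each acted cleanly and occupied one carrier, then each remaining setter occupies one carrier. It sets its switch to 0 if and only if that is a winning move for its team in the switch game. In particular, the claim implies that the team with a winning strategy wins.

Assume the claim for $s+1$, and let switch $s$ belong to team $O$.

If 0 is a winning move, a bid of $\gamma^*$ on $y_s$ alone leaves $o_O$ free. The setter then suffers no interference and obtains $r$. No other action gives this much, so this is its equilibrium action.

If 0 is a losing move, suppose that the equilibrium action occupies $y_s$. Then $o_O$ becomes occupied. This follows from the induction hypothesis if the setter occupies only $y_s$, and from the counting argument if it occupies both carriers. By (7), the judge prefers $y_s$ to its private carrier, to its terminal, and to every carrier occupied by an earlier setter. So it takes a carrier occupied by setter $s$, by a later setter or by a copier. We have shown that none of these can happen in equilibrium. The setter therefore occupies only $c_s^1$, which proves the claim.

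In every SE, the first user is thus decoded on $y_1$ if and only if the formula is true. ∎

### E. Proof of Proposition 5

For a fixed order, an SE exists from every state by the argument of Appendix C, Step 4. Positivity of the mover's utility now follows from $f>0$. We use such an SE once an irregular state has occurred.

On regular states, we repeat the proof of Proposition 2, with "takes" now meaning a bid of at least $\gamma^*$. Lemmas 1–3 do not use the cutoff beyond $\gamma^*>1$. Two observations complete the argument.

First, if a later user takes $k$, the SINR of $n$ on $k$ is at most $\min\{x_k,1/\gamma^*\}$. Hence $e_k\le\omega h_{nk}<v_n$. By (4), this can replace $e_k=0$ wherever that was used.

Second, the induction needs only regular successor states. By (1), an action with total power above $\kappa/v_n$ yields less than $v_n$, whatever follows. It is therefore worse than $\Phi_{n\mu(n)}$. Every other action satisfies $1+x_k\le(1+\kappa)\pi_k$ for all $k$. By Lemma 2, it multiplies each ratio $h_{mk}/v_m$ by at most $1+\kappa$, so it leads to a regular state. The bids on $\mu(n)$ alone, which give the lower bound, increase none of these ratios and also lead to regular states. ∎
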